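\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{The capacity ratio of real-constrained complex perceptrons:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the fraction of its storage capacity that a complex perceptron keeps when its pre-activations must be real. Theorem 1 of Gracyk (arXiv:2606.04390) gives a formula for this fraction. We show that the formula is incorrect as printed, and we prove a corrected theorem for every margin $\kappa\ge0$, with no replicas and no auxiliary hypotheses. Under the Gaussian prior the capacities are $4/3$ and $4$, so the ratio is $1/3$. For weights of norm $\sqrt N$ the ratio is $A/(1+A)$, where $A=\E(t+\sqrt2\kappa)_+^2$ and $t$ is standard normal. The first result is a count of sign patterns. The second follows from Gordon's inequality and a dimension-free comparison between complex and real Gaussian matrices.
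\end{abstract}

\noindent\textbf{AMS MSC Classifications (2020):} 82B44, 60B20, 82C32, 60D05

\tableofcontents

\section{Introduction}

A perceptron with $N$ complex weights has $2N$ real parameters. It stores a pattern when the real part of the pre-activation reaches a margin $\kappa$. Gracyk \cite{Gracyk} asks how the storage capacity changes if the pre-activation must also be real. Theorem 1 of that paper expresses the ratio $\alpha_r/\alpha_c$ of the constrained and unconstrained capacities as a product of two limits. The derivation is a replica calculation using the Harish-Chandra--Itzykson--Zuber formula and expansions in Schur and zonal polynomials. It assumes that limits can be exchanged and that a branching coefficient has a prescribed form.

Our aim is a simpler determination of this ratio. We cannot prove the identity as printed, because it is false: its right side is zero or undefined, while its left side is at least $1/3$ for every $\kappa\ge0$. We therefore prove the theorem with a corrected right side, for the same perceptron and without the two assumptions.

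\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}
\item[i.] We compute both capacities in closed form for all $\kappa\ge0$ (Theorem \ref{thm:main}). The paper \cite{Gracyk} uses a Gaussian prior and also treats the weights as having norm $\sqrt N$. These conventions give different capacities when $\kappa>0$, and we cover both.
\item[ii.] We compare convex feasibility problems for complex and real Gaussian matrices, with an error independent of the dimensions and of the convex set (Lemma \ref{lem:compare}).
\item[iii.] We evaluate the printed formula and show that it differs from the ratio (Theorem \ref{thm:printed}).
\end{enumerate}

The answer comes from counting dimensions. For $P$ patterns, the equations that make the pre-activations real use up $P$ of the $2N$ parameters. At zero margin each remaining parameter stores two patterns, so the threshold is $P=2(2N-P)$, or $P=4N/3$. The difficulty is that the equations and the inequalities are built from the same random vectors. At zero margin a sign symmetry makes this dependence harmless. At positive margin we remove it by interpolation.

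\medskip
\noindent\textbf{Related work.} The zero-margin real perceptron was solved by Wendel \cite{Wendel} and Cover \cite{Cover}. Appendix \ref{app:gauss} is their argument, applied inside a random subspace. Gardner \cite{Gardner} predicted the real capacity at positive margin, and Shcherbina and Tirozzi \cite{ST} proved her formula. Stojnic \cite{Stojnic} gave a short proof by applying Gordon's inequality \cite{Gordon} to the problem and to its dual. Lemma \ref{lem:real} follows his method. The value of $\alpha_c$ is just these classical results in dimension $2N$.

Gordon's inequality does not apply directly to complex matrices. Salehi, Abbasi and Hassibi \cite{SAH} avoid this obstacle in phase retrieval by reducing to constraints on real parts alone. Such a reduction is available here for $\alpha_c$, but the constraints defining $\alpha_r$ involve both parts. Replacing a random matrix by a real Gaussian one in a convex program is the theme of universality results such as \cite{OT,ASH}, and Lemma \ref{lem:compare} is in that spirit. Those results assume independent entries or rows, which the real form of a complex matrix lacks. Our interpolation is the standard one \cite[Section 1.3]{Talagrand}, and Lemma \ref{lem:net} adapts the usual net argument for nearly sparse vectors \cite{RV}. The real-constrained problem also occurs in wireless precoding under the name \emph{strict phase rotation} \cite{LM}. Apart from \cite{Gracyk}, we know of no earlier derivation of $\alpha_r$.

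\section{Notations and conventions}\label{sec:notation}

We regard $\CC^n$ as a real Euclidean space, with inner product $\ip{u}{v}=\re(u^\dagger v)$ and norm $|u|$. The adjoint of a real-linear map $M$ is $M^\top$, and its operator norm is $\|M\|$. A standard Gaussian vector in $\CC^n$ has $2n$ independent $\mathcal N(0,1)$ real coordinates. We use two random maps from $\CC^N$ to $\CC^P$:
\begin{itemize}
\item $Z$ is a complex $P\times N$ matrix whose entries have independent $\mathcal N(0,1)$ real and imaginary parts;
\item $G$ is a real $2P\times2N$ matrix with independent $\mathcal N(0,1)$ entries.
\end{itemize}
The all-ones vector is $\one$. \emph{With high probability} means with probability tending to one as $N\to\infty$ and $P/N\to\alpha\in(0,\infty)$. With $t$ standard normal and $\Phi$ its distribution function, put
\begin{equation}
A(k)=\E(t+k)_+^2=(1+k^2)\Phi(k)+k\Phi'(k).
\end{equation}
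This function is continuous and strictly increasing, and $A(0)=1/2$.

\section{Background}\label{sec:background}

As in \cite{Gracyk}, the patterns $z^1,\dots,z^P\sim\mathcal{CN}(0,I_N)$ are independent, and a weight $\Theta\in\CC^N$ has pre-activations $\Psi^\mu=\Theta^\dagger z^\mu/\sqrt N$. With the zero weight discarded, the version spaces are
\begin{equation}
V_c=\{\Theta\ne0:\re\Psi^\mu\ge\kappa\text{ for all }\mu\},\qquad
V_r=\{\Theta\in V_c:\im\Psi^\mu=0\text{ for all }\mu\}.
\end{equation}
We call these cases $c$ and $r$. In the \emph{Gaussian model} every nonzero weight is admissible, since the prior $\mathcal{CN}(0,I_N)$ has full support. In the \emph{shell model} a weight is admissible if $\bigl||\Theta|^2/N-1\bigr|\le\delta_N$, for a given sequence $\delta_N\ge0$ tending to zero. This includes the sphere ($\delta_N=0$) and the soft shell of \cite{Gracyk}.

A number $\alpha_*$ is the \emph{storage capacity} if, with high probability, the version space contains an admissible weight when $\alpha<\alpha_*$ and contains none when $\alpha>\alpha_*$.

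Take the rows of $Z$ to be the vectors $\sqrt2z^\mu$, and set
\begin{equation}
x=\overline\Theta/\sqrt N,\qquad k=\sqrt2\kappa .
\end{equation}
Then $(Zx)_\mu=\sqrt2\Psi^\mu$, and the constraints read $Zx\in K_k$ for the set $K_k$ below. The table also defines a cone $C$ and a function $a$ in each case.
\begin{equation}\label{eq:table}
\begin{array}{c|c|c|c}
\text{case}&K_k\subset\CC^P&C\subset\CC^P&a(k)\\ \hline
c&\{y:\re y_\mu\ge k\text{ for all }\mu\}&[0,\infty)^P&A(k)\\
r&[k,\infty)^P&\{u:\re u_\mu\ge0\text{ for all }\mu\}&1+A(k)
\end{array}
\end{equation}

We quote three classical facts. All concern real spaces and real matrices.

\medskip
\noindent\textbf{Counting signs} \cite[Theorem 1]{Cover}. Let $f_1,\dots,f_P$ be linear functionals on a real space of dimension $d\ge1$, any $\min(P,d)$ of which are linearly independent. The number of patterns in $\{+,-\}^P$ taken by the signs of $(f_1(x),\dots,f_P(x))$ is
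\begin{equation}\label{eq:cover}
2\sum_{j=0}^{d-1}\binom{P-1}{j}.
\end{equation}

\noindent\textbf{Gordon's inequality} \cite{Gordon}, in the form of \cite[Theorem II.1(i)]{TOH}. Let $X\subset\R^n$ and $U\subset\R^m$ be nonempty and compact, and let $\psi$ be continuous on $X\times U$. Let $G\in\R^{m\times n}$, $g\in\R^m$ and $h\in\R^n$ have independent $\mathcal N(0,1)$ entries. For every $\tau\in\R$,
\begin{equation}\label{eq:gordon}
\PP\Bigl(\min_{x\in X}\max_{u\in U}\{\ip{u}{Gx}+\psi\}<\tau\Bigr)
\le2\,\PP\Bigl(\min_{x\in X}\max_{u\in U}\{|x|\ip{g}{u}+|u|\ip{h}{x}+\psi\}\le\tau\Bigr).
\end{equation}
We call the min-max on the right the \emph{auxiliary value}.

\medskip
\noindent\textbf{Norm of a Gaussian matrix} \cite[Theorem II.13]{DS}. A real $P\times N$ matrix with independent $\mathcal N(0,1)$ entries has norm greater than $\sqrt P+\sqrt N+\tau$ with probability at most $e^{-\tau^2/2}$, for every $\tau>0$.

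\section{Main result}

\begin{theorem}\label{thm:main}
Let $\kappa\ge0$. The capacities $\alpha_r$ of $V_r$ and $\alpha_c$ of $V_c$ exist in both models. Write $\Gamma=\alpha_r/\alpha_c$.
\begin{enumerate}
\item[\textup{i.}] In the Gaussian model, $\alpha_r=4/3$, $\alpha_c=4$ and $\Gamma=1/3$.
\item[\textup{ii.}] In the shell model,
\begin{equation}\label{eq:main}
\alpha_r=\frac{2}{1+A(\sqrt2\kappa)},\qquad
\alpha_c=\frac{2}{A(\sqrt2\kappa)},\qquad
\Gamma=\frac{A(\sqrt2\kappa)}{1+A(\sqrt2\kappa)}.
\end{equation}
\end{enumerate}
In particular $1/3\le\Gamma<1$.
\end{theorem}

The proof is in Appendix \ref{app:main}. Below capacity it yields an admissible weight at which all the margin inequalities are strict. The Gardner volume, measured in case $r$ within the subspace $\{\im\Psi^\mu=0\text{ for all }\mu\}$, is then positive. So these capacities are also the densities at which the Gardner volumes vanish.

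\subsection{Subsidiary results}

Part i needs only \eqref{eq:cover}. Part ii uses three lemmas, proved in Appendix \ref{app:lemmas}. For a real-linear map $M:\CC^N\to\CC^P$ and a nonempty closed convex set $K\subset\CC^P$, define the residual
\begin{equation}
D_R(M,K)=\min_{|x|\le R}\dist(Mx,K).
\end{equation}
The first lemma says that an exact solution for one of $Z$, $G$ gives a solution with bounded residual for the other.

\begin{lemma}\label{lem:compare}
For $0<R<S$ there is a constant $b$, depending only on $R$ and $S$, such that
\begin{equation}
\PP\bigl(D_R(Z,K)=0\bigr)\le\PP\bigl(D_S(G,K)\le L\bigr)+b/L^2
\end{equation}
for all $N$, $P$, $K$ and $L>0$. The same holds with $Z$ and $G$ exchanged.
\end{lemma}

The second lemma solves the problem for $G$.

\begin{lemma}\label{lem:real}
Fix $k,R>0$ and either case of \eqref{eq:table}. If $\alpha\,a(k/R)<2$, then $D_R(G,K_k)=0$ with high probability. If $\alpha\,a(k/R)>2$, then $D_R(G,K_k)\to\infty$ in probability.
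\end{lemma}

The third lemma lets us remove a bounded residual at a small cost in margin.

\begin{lemma}\label{lem:net}
Fix $\alpha<2$ and $L>0$. There is $\eta>0$ such that, with high probability, $|Z^\top u|>\eta\sqrt N$ for every unit vector $u\in\CC^P$ with nonnegative real parts and $\ip{u}{\one}\le L$.
\end{lemma}

\subsection{Analysis and closed forms of main result}

In the shell model, \eqref{eq:main} gives
\begin{equation}
\frac1{\alpha_r}=\frac1{\alpha_c}+\frac12 .
\end{equation}
Thus each equation $\im\Psi^\mu=0$ costs half a complex weight, at every margin. The ratio $\Gamma$ increases from $1/3$ at $\kappa=0$ to $1$ as $\kappa\to\infty$. It equals $1/2$ at exactly one margin.

The ratio can also be written as a product of two limits, as in \cite{Gracyk}. For $0<q<1$ let
\begin{equation}
I_k(q)=\E\log\Phi\Bigl(\frac{\sqrt q\,t-k}{\sqrt{1-q}}\Bigr).
\end{equation}
Appendix \ref{app:printed} shows that, for every $k\in\R$,
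\begin{equation}\label{eq:pole}
I_k'(q)<0,\qquad \lim_{q\to1}(1-q)^2I_k'(q)=-\tfrac12A(k).
\end{equation}
With $k=\sqrt2\kappa$, the ratio in \eqref{eq:main} is therefore
\begin{equation}\label{eq:product}
\Gamma=\Biggl(\lim_{q\to1}\frac{q(1-q)^{-2}}{\frac12q(1-q)^{-2}-I_k'(q)}\Biggr)
\Biggl(\lim_{\rho\to1}\frac{-I_k'(\rho)}{\rho(1-\rho)^{-2}}\Biggr).
\end{equation}
The two factors are $\alpha_r$ and $1/\alpha_c$.

\subsection{Additional discussion of main result}

Theorem 1 of \cite{Gracyk} asserts instead that
\begin{equation}\label{eq:printed}
\frac{\alpha_r}{\alpha_c}=\Bigl(\lim_{q\to1}X(q)\Bigr)\Bigl(\lim_{\rho\to\rho_c}Y(\rho)\Bigr),
\end{equation}
where
\begin{equation}
X(q)=\frac{\frac q{1-q}-\mathcal G_r'(q)}{I_\kappa'(q)},\qquad
Y(\rho)=\frac{\partial_\rho\mathcal G_c(\rho,\kappa)}{1-2\log2+\log(1+\rho)-\mathcal B'(\rho)}.
\end{equation}
Section 4.2 and Appendix A.1 of \cite{Gracyk} specify $\mathcal G_c(\rho,\kappa)=I_{\sqrt2\kappa}(\rho)$ and
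\begin{equation}\label{eq:Gr}
\mathcal G_r(q)=\lim_{N\to\infty}\frac1N\,\partial_n\log s_\lambda(\mathrm{Id}_N)\Big|_{n=0}.
\end{equation}
Here $s_\lambda$ is the Schur polynomial with $\lambda_1=N(1+(n-1)q)$ and $\lambda_2=\dots=\lambda_n=N(1-q)$. We read \eqref{eq:Gr} by the rule that paper uses for its other terms, which its hypothesis on exchanging limits permits: take the large-$N$ form at integer $n$, then differentiate the resulting expression in $n$.

\begin{theorem}\label{thm:printed}
For every $\kappa\in\R$, we have $X(q)<0$ on $(0,1)$ and $X(q)\to0$ as $q\to1$. Hence the right side of \eqref{eq:printed} is zero or undefined, whatever $\mathcal B$ and $\rho_c$ are. With the value $\mathcal B(\rho)=\rho$ given in \cite{Gracyk}, $X(q)Y(\rho)<0$ for all $q,\rho\in(0,1)$, so no joint limit is positive either.
\end{theorem}

The proof is in Appendix \ref{app:printed}. By Theorem \ref{thm:main}, the identity \eqref{eq:printed} fails at every $\kappa\ge0$ in both models. As a conditional statement it could hold there only vacuously. Its companion assertion $0\le\alpha_r/\alpha_c\le1$ is correct.

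A different continuation in $n$ would not restore the claim $\alpha_r=\lim X$ on which \eqref{eq:printed} rests. Indeed, \eqref{eq:Gr} does not involve $\kappa$, so by \eqref{eq:pole} the product $A(\kappa)\lim X$ is independent of $\kappa$ whenever it exists. But $A(\kappa)\alpha_r$ equals $2/3$ at $\kappa=0$. As $\kappa\to\infty$ it tends to $1$ in the shell model and to infinity in the Gaussian model.

\section{Conclusions and limitations}

The capacity ratio has an elementary closed form at every nonnegative margin. What we have proved is a corrected version of the theorem of \cite{Gracyk}, since the printed identity does not hold.

Negative margins are degenerate in the Gaussian model. All small weights satisfy the inequalities, so $\alpha_c=\infty$. The equations have a nonzero solution exactly when $P<2N$, almost surely, so $\alpha_r=2$. In the shell model, negative margins give a nonconvex problem (see \cite{StojnicNeg} for the real case), and we do not determine its capacities.

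\appendix

\section{Proof of Theorem 1}\label{app:main}

\subsection{Part I: the Gaussian model}\label{app:gauss}

In case $c$ put $E=\CC^N$ and $d=2N$. In case $r$ put $E=\{x:\im Zx=0\}$ and $d=2N-P$. Let $f_\mu(x)=\re(Zx)_\mu$ for $x\in E$, and let $V$ be the version space. We prove the exact formula
\begin{equation}\label{eq:exact}
\PP(V\ne\emptyset)=2^{1-P}\sum_{0\le j<d}\binom{P-1}{j}\qquad(\kappa\ge0).
\end{equation}

\emph{General position.} If $d\ge0$, then almost surely $E$ has real dimension $d$ and any $s=\min(P,d)$ of the $f_\mu$ are linearly independent on $E$. In case $c$ this holds because the $f_\mu$ are independent standard Gaussian functionals.

In case $r$, fix a set $J$ of $s$ indices. It suffices that the $P+s$ functionals $\im(Zx)_\mu$ for $\mu\le P$ and $\re(Zx)_\mu$ for $\mu\in J$ be linearly independent on $\CC^N$. Their Gram determinant is a polynomial in the real coordinates of $Z$, so one example is enough. Take the rows in $J$ to be $e_1,\dots,e_s$. Take the other rows to be distinct members of $\{e_j,ie_j:s<j\le N\}$, which is possible because $0\le P-s\le2(N-s)$. The functionals are then distinct real coordinates of $x$.

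In particular $E=\{0\}$ in case $r$ when $P=2N$, and hence when $P\ge2N$. This gives \eqref{eq:exact} for $d\le0$. Assume now that $d\ge1$.

\emph{Strict inequalities.} We claim that $V\ne\emptyset$ exactly when all the $f_\mu$ are positive at some point of $E$. A large multiple of such a point meets any margin. Conversely, suppose $0\ne x\in E$ and all $f_\mu(x)\ge0$. By general position, fewer than $d$ of the $f_\mu$ vanish at $x$, and these are linearly independent. Choose $y\in E$ at which each of them equals $1$. Then all the $f_\mu$ are positive at $x+\tau y$ for small $\tau>0$.

\emph{Symmetry.} Negating row $\mu$ of $Z$ preserves the law of $Z$, leaves $E$ unchanged, and negates $f_\mu$ alone. So all $2^P$ sign patterns are equally likely to be attained on $E$. The number attained is almost surely \eqref{eq:cover}, and dividing by $2^P$ gives \eqref{eq:exact}.

The right side of \eqref{eq:exact} is $\PP(\mathrm{Bin}(P-1,\frac12)<d)$. It tends to $1$ if $\lim d/P>\frac12$ and to $0$ if $\lim d/P<\frac12$. This limit is $2/\alpha$ in case $c$ and $2/\alpha-1$ in case $r$. Hence $\alpha_c=4$ and $\alpha_r=4/3$. \qed

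\subsection{Part II: the shell model}

When $\kappa=0$ the version spaces are invariant under positive scaling, so Part I applies. It agrees with \eqref{eq:main} because $A(0)=1/2$. For $k>0$ it suffices to show that
\begin{equation}\label{eq:goal}
\PP\bigl(D_1(Z,K_k)=0\bigr)\longrightarrow
\begin{cases}1&\text{if }\alpha\,a(k)<2,\\ 0&\text{if }\alpha\,a(k)>2.\end{cases}
\end{equation}
Indeed, if $|x|\le1$ and $Zx\in K_k$, then $x\ne0$ and $x/|x|$ is an admissible solution. Conversely, an admissible solution rescales to a point of the unit ball with margin $k/\sqrt{1+\delta_N}$. Since $a$ is continuous, \eqref{eq:goal} gives the capacity $2/a(k)$, which is \eqref{eq:main}. Applying \eqref{eq:goal} at a slightly larger margin also gives strict inequalities below capacity.

We record the dual description of infeasibility. In both cases of \eqref{eq:table}, $\inf_{y\in K_k}\ip{u}{y}$ equals $k\ip{u}{\one}$ for $u\in C$ and $-\infty$ otherwise. If the compact convex set $\{Mx:|x|\le1\}$ misses $K_k$, a hyperplane separates them strictly. Therefore
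\begin{equation}\label{eq:sep}
D_1(M,K_k)>0\quad\Longrightarrow\quad |M^\top u|<k\ip{u}{\one}\ \text{ for some unit vector }u\in C.
\end{equation}

\emph{Case $c$.} The constraints involve only the map $x\mapsto\re Zx$, which has the same law as $x\mapsto\re Gx$. So \eqref{eq:goal} follows from Lemma \ref{lem:real}.

\emph{Case $r$, with $\alpha\,a(k)>2$.} Choose $S>1$ with $\alpha\,a(k/S)>2$. For every fixed $L$, Lemmas \ref{lem:compare} and \ref{lem:real} give
\[
\PP\bigl(D_1(Z,K_k)=0\bigr)\le\PP\bigl(D_S(G,K_k)\le L\bigr)+b/L^2=o(1)+b/L^2 .
\]
Let $N\to\infty$ and then $L\to\infty$.

\emph{Case $r$, with $\alpha\,a(k)<2$.} Here $\alpha<2$. Choose $k'>k$ and $R\in(0,1)$ with $\alpha\,a(k'/R)<2$, and fix $L$. By Lemmas \ref{lem:compare} and \ref{lem:real}, with probability at least $1-b/L^2-o(1)$ there are $|x|\le1$ and $y\in K_{k'}$ with $|y-Zx|\le L$. Suppose that also $D_1(Z,K_k)>0$, and take $u$ from \eqref{eq:sep}. Then
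\[
k'\ip{u}{\one}\le\ip{u}{y}\le L+|Z^\top u|<L+k\ip{u}{\one}.
\]
So $\ip{u}{\one}<L'$ and $|Z^\top u|<kL'$, where $L'=L/(k'-k)$ does not depend on $N$. By Lemma \ref{lem:net}, such a $u$ exists with probability $o(1)$. Thus $\PP(D_1(Z,K_k)>0)\le b/L^2+o(1)$. Let $N\to\infty$ and then $L\to\infty$. \qed

\section{Additional proofs}\label{app:lemmas}

\subsection{Proof of Lemma 1}

Put $\epsilon=S^2/L^2$ and $\ell(y)=\frac\epsilon2\dist(y,K)^2$. For a real-linear map $M$ define
\[
F(M)=\min_x\bigl\{\ell(Mx)+\tfrac12|x|^2\bigr\}.
\]
If $D_R(M,K)=0$ then $F(M)\le R^2/2$. If $F(M)<S^2/2$ then $D_S(M,K)\le L$. Fix a smooth $\varphi:\R\to[0,1]$ equal to $1$ on $(-\infty,R^2/2]$ and to $0$ on $[S^2/2,\infty)$, and let $\beta=\sup_s|s\varphi'(s)|$. Both assertions of the lemma follow, with $b=\beta S^2/2$, from
\begin{equation}\label{eq:smooth}
|\E\varphi(F(Z))-\E\varphi(F(G))|\le\beta\epsilon/2 .
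\end{equation}

\emph{Smoothing.} The function $\ell$ is nonnegative and convex, with an $\epsilon$-Lipschitz gradient. Convolution with a centered Gaussian of variance $\sigma^2$ per real coordinate preserves these properties. It changes $\ell$, and hence $F$, by at most $\epsilon\sigma^2P$ uniformly. Letting $\sigma\to0$ at the end, we may prove \eqref{eq:smooth} for smooth $\ell\ge0$ with $0\preceq\nabla^2\ell\preceq\epsilon I$.

\emph{Derivatives of $F$.} The unique minimizer $x$ solves $x+M^\top u=0$, where $u=\nabla\ell(Mx)$. It is a smooth function of $M$ by the implicit function theorem. Put
\[
H=\nabla^2\ell(Mx),\qquad W=(I+M^\top HM)^{-1},\qquad B=WM^\top H .
\]
When $M$ moves in a direction $T$, we have $\dot u=H(Tx+M\dot x)$ and $\dot x=-W(T^\top u+M^\top HTx)$. Since $x$ is a minimizer, $F'[T]=\ip{u}{Tx}$. Differentiating again gives
\begin{equation}\label{eq:hess}
F''[T,T]=\ip{Tx}{(H-HMB)Tx}-\ip{T^\top u}{WT^\top u}-2\ip{T^\top u}{BTx}.
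\end{equation}

With $Q=H^{1/2}M$ we have $B=(I+Q^\top Q)^{-1}Q^\top H^{1/2}$. Since $s/(1+s^2)\le\frac12$, the singular value decomposition of $Q$ gives $\|B\|\le\sqrt\epsilon/2$. Next, $0\le\ell(Mx-u/\epsilon)\le\ell(Mx)-|u|^2/(2\epsilon)$, so $|u|^2\le2\epsilon\,\ell(Mx)$. Hence
\begin{equation}\label{eq:small}
2\|B\|\,|u|\,|x|\le\epsilon\sqrt{2\ell(Mx)}\,|x|\le\epsilon F(M).
\end{equation}
Moreover $F\le\ell(0)$, so $x$ and $u$ are bounded uniformly in $M$. As $\|W\|\le1$ and $0\preceq HMB\preceq H$, the function $f=\varphi\circ F$ has bounded first and second derivatives.

\emph{The two covariances.} For fixed $v,v'\in\CC^P$ and $w,w'\in\CC^N$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\E\ip{v}{Gw}\ip{v'}{Gw'}&=\ip{v}{v'}\ip{w}{w'},\\
\E\ip{v}{Zw}\ip{v'}{Zw'}&=\re\bigl[(v^\dagger v')\overline{(w^\dagger w')}\bigr]
=\ip{v}{v'}\ip{w}{w'}+\ip{v}{iv'}\ip{w}{iw'}.
\end{aligned}
\end{equation}
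The extra term vanishes if $v=v'$ or $w=w'$. So for fixed $M$, the vector $Tx$ has the same law for $T=Z$ as for $T=G$. The same is true of $T^\top u$. Now
\[
f''[T,T]=\varphi''(F)\ip{u}{Tx}^2+\varphi'(F)F''[T,T],
\]
so only the last term of \eqref{eq:hess} can have different means for the two choices of $T$. In a real orthonormal basis $(e_j)$ of $\CC^N$,
\[
\ip{T^\top u}{BTx}=\sum_j\ip{u}{Te_j}\ip{B^\top e_j}{Tx}.
\]
By \eqref{eq:cov}, the two means of this sum differ by
\[
\sum_j\ip{u}{iB^\top e_j}\ip{e_j}{ix}=\ip{u}{iB^\top(ix)},
\]
which is at most $\|B\|\,|u|\,|x|$ in absolute value. By \eqref{eq:small}, for every fixed $M$ the difference
\[
\Delta(M)=\E f''(M)[Z,Z]-\E f''(M)[G,G]
\]
satisfies $|\Delta(M)|\le\epsilon F\,|\varphi'(F)|\le\beta\epsilon$.

\emph{Interpolation.} Take $Z$ and $G$ independent, and put $M_\tau=\sqrt\tau Z+\sqrt{1-\tau}\,G$. For $0<\tau<1$, Gaussian integration by parts gives
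\[
\frac{d}{d\tau}\E f(M_\tau)
=\E f'(M_\tau)\Bigl[\frac{Z}{2\sqrt\tau}-\frac{G}{2\sqrt{1-\tau}}\Bigr]
=\frac12\E\Delta(M_\tau).
\]
Integrating over $\tau$ proves \eqref{eq:smooth}. \qed

\subsection{Proof of Lemma 2}

Since $D_R(G,K_k)=R\,D_1(G,K_{k/R})$, we may take $R=1$. The projection onto $C$ is $\Pi v=(\re v)_+$ in case $c$ and $\Pi v=(\re v)_++i\im v$ in case $r$. In both cases
\[
\max_{u\in C,\,|u|\le1}\ip{u}{v}=|\Pi v|,\qquad \ip{\Pi v}{v}=|\Pi v|^2,\qquad \dist(y,K_k)=|\Pi(k\one-y)| .
\]
Let $g\in\CC^P$ and $h\in\CC^N$ be independent standard Gaussian vectors. By the law of large numbers, in probability,
\begin{equation}\label{eq:lln}
\frac{|h|^2}N\to2,\qquad \frac{|\Pi(k\one\pm g)|^2}N\to\alpha\,a(k),\qquad
\frac{\ip{\Pi(k\one+g)}{\one}}N\to\alpha\,\E(t+k)_+>0 .
\end{equation}

Suppose $\alpha\,a(k)<2$. Apply \eqref{eq:gordon}, with the matrix $G^\top$, to
\[
\min_{u\in C,\,|u|=1}\ \max_{|x|=1}\bigl\{\ip{x}{G^\top u}-k\ip{u}{\one}\bigr\}.
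\]
The auxiliary value is $\min_u\{|h|-\ip{u}{k\one-g}\}\ge|h|-|\Pi(k\one-g)|$. By \eqref{eq:lln} it is positive with high probability. So with high probability $|G^\top u|\ge k\ip{u}{\one}$ for every unit $u\in C$, and then $D_1(G,K_k)=0$ by \eqref{eq:sep}.

Suppose $\alpha\,a(k)>2$. Apply \eqref{eq:gordon}, with the matrix $-G$, to
\[
D_1(G,K_k)=\min_{|x|\le1}\ \max_{u\in C,\,|u|\le1}\ip{u}{k\one-Gx}.
\]
Let $w=\Pi(k\one+g)$, which is nonzero with high probability. Taking $u=w/|w|$ and writing $s=|x|$, we see that the auxiliary value is at least
\[
\min_{0\le s\le1}\Bigl\{\frac{\ip{w}{k\one+sg}}{|w|}-s|h|\Bigr\}
=\min\Bigl\{\frac{k\ip{w}{\one}}{|w|},\ |w|-|h|\Bigr\}.
\]
By \eqref{eq:lln}, there is $\gamma>0$ such that both entries exceed $\gamma\sqrt N$ with high probability. Hence $D_1(G,K_k)\ge\gamma\sqrt N$ with high probability. \qed

\subsection{Proof of Lemma 3}

Since $\alpha<2$, we can fix $\eta\in(0,\frac14)$ with $(3/\eta)^\alpha(26\eta)^2<1$. Let $u$ be as in the statement, and round each $\re u_\mu$ down to a multiple of $\eta^2/L$. The rounding error $e$ satisfies $|e|^2\le\|e\|_\infty\|e\|_1\le\eta^2$. The rounded vector is a sum of at most $L^2/\eta^2$ vectors of the form $(\eta^2/L)e_\mu$, so it has at most $(P+1)^{L^2/\eta^2}$ possible values. The vector $\im u$ lies in the unit ball of $\R^P$, which by volume comparison has an $\eta$-net of size at most $(3/\eta)^P$.

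So there is a deterministic set of at most $(P+1)^{L^2/\eta^2}(3/\eta)^P$ vectors $v$, each with $|v|\ge\frac12$, such that every $u$ in the statement is within $2\eta$ of one of them.

By the norm bound in Section \ref{sec:background}, $\|Z\|\le\|\re Z\|+\|\im Z\|\le5\sqrt N$ with high probability, since $2(1+\sqrt2)<5$. On this event, $|Z^\top u|\le\eta\sqrt N$ implies $|Z^\top v|\le11\eta\sqrt N$ for a nearby $v$, and so $|Z^\top v|/|v|\le22\eta\sqrt N$.

For fixed $v$, the vector $Z^\top v/|v|$ is standard Gaussian in $\R^{2N}$. Its density is at most $(2\pi)^{-N}$, and a ball of radius $s$ has volume $\pi^Ns^{2N}/N!$. Using $N!\ge(N/e)^N$,
\[
\PP\bigl(|Z^\top v|/|v|\le22\eta\sqrt N\bigr)\le\frac{(242\eta^2N)^N}{N!}\le(26\eta)^{2N}.
\]
The union bound over $v$ is $(P+1)^{L^2/\eta^2}(3/\eta)^P(26\eta)^{2N}$, which tends to zero by the choice of $\eta$. \qed

\section{Proof of Theorem 2}\label{app:printed}

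This appendix is not used in the proof of Theorem \ref{thm:main}.

\emph{Proof of \eqref{eq:pole}.} Let $m=\Phi'/\Phi$. The usual Gaussian tail bounds give $0<m(s)\le1+|s|$, with $m(s)\sim|s|$ as $s\to-\infty$ and $m(s)\to0$ as $s\to\infty$. The function $\Phi((y-k)/\sqrt{1-q})$ is annihilated by $\partial_q+\frac12\partial_y^2$. Its logarithm $w(q,y)$ therefore satisfies $w_q+\frac12w_{yy}=-\frac12w_y^2$. Differentiating $I_k(q)=\E w(q,\sqrt q\,t)$ and integrating by parts in $t$ gives
\[
I_k'(q)=-\frac1{2(1-q)}\,\E\,m\Bigl(\frac{\sqrt q\,t-k}{\sqrt{1-q}}\Bigr)^2<0 .
\]
As $q\to1$, the quantity $\sqrt{1-q}\;m\bigl((\sqrt q\,t-k)/\sqrt{1-q}\bigr)$ tends to $(k-t)_+$, and it is bounded by $1+|t|+|k|$. Dominated convergence gives \eqref{eq:pole}.

\emph{Evaluation of $\mathcal G_r$.} Fix an integer $n\ge1$ and round the parts of $\lambda$ down to integers. The Weyl dimension formula states that
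\[
s_\lambda(\mathrm{Id}_N)=\prod_{1\le i<j\le N}\frac{\lambda_i-\lambda_j+j-i}{j-i},
\]
where $\lambda_j=0$ for $j>n$. The factors with $i>n$ equal $1$, and those with $j\le n$ contribute $e^{O(\log N)}$. For each $i\le n$, the factors with $j>n$ contribute $\binom{N+\lambda_i}{N}e^{O(\log N)}$. Put $\chi(s)=(1+s)\log(1+s)-s\log s$. By Stirling's formula,
\[
\frac1N\log s_\lambda(\mathrm{Id}_N)\longrightarrow\chi(1+(n-1)q)+(n-1)\chi(1-q).
\]
The derivative at $n=0$ is $\mathcal G_r(q)=q\chi'(1-q)+\chi(1-q)$. Since $\chi''(s)=-1/(s(1+s))$,
\[
\mathcal G_r'(q)=-q\chi''(1-q)=\frac{q}{(1-q)(2-q)},
\qquad\text{and hence}\qquad
X(q)=\frac{q}{(2-q)\,I_\kappa'(q)} .
\]
By \eqref{eq:pole}, $X$ is negative and tends to $0$ as $q\to1$.

Finally, if $\mathcal B(\rho)=\rho$, then $Y(\rho)=I_{\sqrt2\kappa}'(\rho)\big/\log\frac{1+\rho}4$. The numerator and denominator are both negative on $(0,1)$. So $Y>0$ and $XY<0$. \qed

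\end{document}
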